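# Optimal error exponents for single-counter Bayesian count-min sketches under power-law priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian nonparametric versions of the count-min sketch turn the counter to which a token is hashed into a distribution for its frequency. With one hash function, this distribution is the exact posterior under the Dirichlet process prior, but not under the normalized inverse Gaussian process (NIGP) prior proposed for power-law streams. We determine how far the error can be reduced by changing the prior or the formula. We take one perfectly random hash function of fixed width and fixed prior parameters. We measure the largest multiplicative error in the probabilities of the frequencies $0,\dots,L$, for fixed $L\ge1$, over all sketches of at most $m$ tokens. For the NIGP this error has order $m^{L/3}$. Over all priors of power-law index $\sigma$, the best exponent of $m$ is $L\sigma/(L+1)$ for the same formula, and $L\sigma/(2L+1)$ for an arbitrary function of the counter. For functions of the counter and the stream length, and width at least three, the best exponent among priors with the restriction property is $\sigma^2/(2+2\sigma)$, whereas a prior without that property achieves bounded error. We also give lower bounds for the NIGP formula on typical queries, with one or several hash functions.

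## 1 Introduction

The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) compresses a stream of $m$ tokens into arrays of $J$ counters, one array per hash function. A point query asks for the frequency of a token, and it is answered from the counters to which that token is hashed. Cai et al. (2018) gave a Bayesian nonparametric (BNP) treatment of point queries under a Dirichlet process (DP) prior. Their derivation rests on the restriction property: the tokens in one bucket are governed by a prior of the same family, with a smaller mass parameter. The bucket is then treated as a stream of its own, whose length is the counter. We call the resulting distribution the *restriction formula*. Dolera et al. (2021) carried this derivation over to the normalized inverse Gaussian process (NIGP), in order to estimate low frequencies in power-law streams. They regarded the NIGP as the only power-law prior suited to the approach. Their method, the CMS-NIGP, multiplies the restriction formulas of the hash functions.

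It is now known that the derivation is not exact in general. Dolera et al. (2023) pointed out that it is heuristic, justified it for the DP with one hash function, and computed the posterior given one counter and $m$ under a Pitman–Yor prior. Beraha et al. (2024) computed the posterior given a whole array for a class of Poisson–Kingman priors. They showed that, in this class, only the DP makes it a function of the queried counter. Because the exact posterior is expensive, Beraha et al. (2025) returned to the restriction formula, as a "smoothed-Bayesian" method, for priors such as the normalized generalized Gamma process (NGGP). These results are the closest to ours. They do not quantify the failure of exactness, and they leave open whether another power-law prior, or another function of the counter, is nearly exact.

We answer both questions for one hash function of fixed width and fixed prior parameters. Our criterion is the worst multiplicative error, over all sketches of at most $m$ tokens, in the posterior probabilities of the frequencies $0,\dots,L$. Table 1 gives the exponent of $m$ in this error. Each entry is a lower bound matched by an explicit construction.

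**Table 1:** Error exponents for priors of power-law index $\sigma$. The values in parentheses are for $L=1$ and $\sigma=1/2$, where the NGGP is the NIGP.

| Rule | NGGP | Best prior with the restriction property | Best prior |
|---|---|---|---|
| Restriction formula | $\frac{L\sigma}{1+\sigma}$ (1/3) | $\frac{L\sigma}{L+1}$ (1/4) | $\frac{L\sigma}{L+1}$ (1/4) |
| Best function of the counter | $\frac{L\sigma}{1+\sigma}$ (1/3) | $\frac{L\sigma}{2L+1}$ (1/6) | $\frac{L\sigma}{2L+1}$ (1/6) |
| Best function of the counter and $m$, for $J\ge3$ | $\frac{\sigma^2}{2+2\sigma}$ (1/12) | $\frac{\sigma^2}{2+2\sigma}$ (1/12) | $0$ |

Three conclusions follow: i) a hyperprior on the mass parameter improves the CMS-NIGP polynomially; ii) no power-law prior brings a function of the counter below polynomial error; iii) once $m$ may be used, the remaining obstacle is the restriction property itself.

Section 2 defines the rules and their error. Section 3 states the lower bounds and the constructions, Section 4 treats typical queries and several hash functions, and Section 5 discusses limitations. The proofs are in the appendices.

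## 2 Single-counter rules for the CMS

Throughout, a prior $\mathcal Q$ is the law of $P=\sum_{k\ge1}p_k\delta_{v_k}$. The weights $p_k$ are positive and sum to one, and their law is otherwise arbitrary. The symbols $v_k$ are i.i.d. from a diffuse distribution $\nu$, independently of the weights. Given $P$, the tokens $X_1,X_2,\dots$ are i.i.d. from $P$, and $K_m$ is the number of distinct symbols among the first $m$. The hash function $h$ is perfectly random: the $h(v_k)$ are i.i.d. uniform on $\{1,\dots,J\}$, with $J\ge2$, and independent of $P$ and of the stream.

The sketch is $\mathbf C_m=(C_{m,1},\dots,C_{m,J})$, where $C_{m,j}=\#\{i\le m:h(X_i)=j\}$. As in the BNP works above, the query is $X_{m+1}$, and its frequency is $f_m=\#\{i\le m:X_i=X_{m+1}\}$. By symmetry we may suppose that the query falls in bucket 1. For a vector $\mathbf c$ with sum $|\mathbf c|=m$, the exact posterior is
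$$
\pi(\ell\mid\mathbf c)=\Pr[f_m=\ell\mid \mathbf C_m=\mathbf c,\ h(X_{m+1})=1].
$$
It is positive for $0\le\ell\le c_1$.

Let $Y_1,Y_2,\dots$ be the successive tokens that fall in bucket 1. The restriction formula of $\mathcal Q$ is
$$
q_{\mathcal Q}(\ell\mid c)=\Pr\big[\#\{i\le c:Y_i=Y_{c+1}\}=\ell\big].\tag{1}
$$
For the NIGP, this is Theorem 3 of Dolera et al. (2021) with one hash function. For the NGGP, it is the distribution in Theorem 3 of Beraha et al. (2025). Write $(x)_{(n)}$ for the ascending factorial, and
$$
\mathrm{BB}_{x,y}(\ell\mid c)=\binom c\ell\frac{(x)_{(\ell)}(y)_{(c-\ell)}}{(x+y)_{(c)}}
$$
for the Beta-Binomial distribution. Under a DP with mass $\alpha$, both $q_{\mathcal Q}(\ell\mid c_1)$ and $\pi(\ell\mid\mathbf c)$ equal $\mathrm{BB}_{1,\alpha/J}(\ell\mid c_1)$. In general they differ, because the share of the stream that a bucket receives is informative about its composition.

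A *single-counter rule* is any family of distributions $q_m(\cdot\mid c)$ on $\{0,\dots,c\}$, for $0\le c\le m$. It may be designed with full knowledge of $\mathcal Q$ and $J$. The rule is *length-free* if it does not depend on $m$, as is the case for (1).

Low frequencies have vanishing probability as $m$ grows, so we measure errors multiplicatively. Fix an integer $L\ge1$. The *error factor* $\mathcal E_m\in[1,\infty]$ of a rule is the least number such that
$$
\frac1{\mathcal E_m}\le\frac{q_{|\mathbf c|}(\ell\mid c_1)}{\pi(\ell\mid\mathbf c)}\le\mathcal E_m
\qquad\text{whenever }|\mathbf c|\le m\text{ and }\ell\le\min\{c_1,L\}.\tag{2}
$$
It is nondecreasing in $m$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the prior, the rule, $J$ and $L$, but not on $m$, $\mathbf c$ or $\ell$.

## 3 Single-counter rules under power-law priors

### 3.1 Power-law priors

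We call $\mathcal Q$ a *power-law prior of index* $\sigma\in(0,1)$ if, almost surely,
$$
K_m/m^\sigma\to S\in(0,\infty),\tag{3}
$$
where $S$ may be random. We say that $\mathcal Q$ has the *restriction property* if it is the member $\mathcal Q_1$ of a family $(\mathcal Q_t)_{t>0}$ with the following feature. If $P\sim\mathcal Q_t$ and $\nu(A)>0$, then the ranked weights of $P(\cdot\cap A)/P(A)$ are distributed as under $\mathcal Q_{t\nu(A)}$.

Homogeneous normalized completely random measures (hNCRMs) have this property, with $t$ multiplying the Lévy measure. The classical description of exchangeable random measures gives a converse. See Appendix A.

**Proposition 1.** *A prior has the restriction property if and only if it is a mixture of hNCRM priors.*

These mixtures include the Pitman–Yor priors with nonnegative mass parameter (Pitman and Yor, 1997, Proposition 21). They also appear in the study of thinning invariance by Starr et al. (2012).

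Our constructions use stable Poisson–Kingman priors (Pitman, 2003). Let $\mu$ be a $\sigma$-stable completely random measure (CRM) whose total mass $T$ satisfies $\mathbb E e^{-uT}=e^{-u^\sigma}$. Fix any $b>0$. We consider two kinds of priors.

- For $\gamma\in(0,1]$, the prior $\mathcal Q_{\sigma,\gamma}$ is the law of $\mu/T$ after reweighting by a density proportional to $\exp(-bT^\gamma)$.
- The prior $\mathcal Q_{\sigma,*}$ is the law of $\mu/T$ given $T=1$.

Both satisfy (3) with $S=T^{-\sigma}$ (Pitman, 2003, Proposition 13).

The prior $\mathcal Q_{\sigma,1}$ is the NGGP with mass $\alpha=2\sigma b^\sigma$, in the parametrization of Dolera et al. (2021), and $\mathcal Q_{1/2,1}$ is the NIGP. In general, $\exp(-bt^\gamma)=\mathbb Ee^{-tB}$, where $B=b$ if $\gamma=1$ and $B$ is a positive $\gamma$-stable variable otherwise. Hence $\mathcal Q_{\sigma,\gamma}$ is an NGGP with a random mass, and it has the restriction property. For example, $\mathcal Q_{1/2,1/2}$ with $b=2$ is the NIGP with hyperprior density proportional to $\alpha^{-2}\exp(-\alpha-\alpha^{-2})$.

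### 3.2 Lower bounds

The first two bounds below assume nothing about the prior except (3). See Appendices B and C.

**Theorem 2.** *Let $\mathcal Q$ be a power-law prior of index $\sigma$, and fix $J\ge2$ and $L\ge1$. As $m\to\infty$:*

*i) the restriction formula has $\mathcal E_m\gtrsim m^{L\sigma/(L+1)}/\log m$;*

*ii) every length-free rule has $\mathcal E_m\gtrsim m^{L\sigma/(2L+1)}/\log m$;*

*iii) if $J\ge3$ and $\mathcal Q$ has the restriction property, then every single-counter rule has $\mathcal E_m\gtrsim m^{\sigma^2/(2+2\sigma)}/\sqrt{\log m}$.*

*In i) and ii), the logarithm can be dropped along a subsequence.*

To see where the exponents come from, suppose that a given bucket stays empty with probability about $\exp(-m^\eta)$. If the queried counter equals $L$, then the frequency $L$ has posterior probability at most about $m^{-L\eta}$. A length-free rule cannot follow this decay, so it needs $\eta$ to be small. On the other hand, a stream that leaves a bucket empty has only about $m^\eta$ distinct symbols, instead of $m^\sigma$. This lowers the probability of an unseen token, so a rule also needs $\eta$ to be close to $\sigma$. Parts i) and ii) balance the two requirements. Part iii) holds because the restriction property forces $\eta\le\sigma/(1+\sigma)$.

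### 3.3 Matching constructions

In the family $\mathcal Q_{\sigma,\gamma}$, the parameter $\gamma$ changes $\eta$ and leaves $\sigma$ fixed. The next proposition bounds the exact posterior uniformly over all sketches. See Appendix D.

**Proposition 3.** *Under $\mathcal Q_{\sigma,\gamma}$, put $\eta=\gamma\sigma/(\gamma+\sigma)$. Let $|\mathbf c|=m$, $c=c_1\ge1$ and $\ell\le\min\{c,L\}$. Then*
$$
\begin{aligned}
&\pi(\ell\mid\mathbf c)\asymp (c/m^\eta)^\ell&&\text{if }c\le m^\eta,\\
&m^\eta\lesssim c\,\pi(\ell\mid\mathbf c)\lesssim m^\eta c^{\sigma-\eta}&&\text{if }c>m^\eta.
\end{aligned}\tag{4}
$$

Under the NIGP, in particular, a counter equal to 1 gives the frequency 1 a posterior probability of order $m^{-1/3}$, whatever the other counters are. The CMS-NIGP assigns it a constant. Thus Theorem 3 of Dolera et al. (2021) is not an exact identity, even when one conditions on the queried counter alone.

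Suitable choices of $\gamma$ attain the exponents in Theorem 2. See Appendix E.

**Theorem 4.** *Fix $\sigma\in(0,1)$, $J\ge2$ and $L\ge1$.*

*i) Under $\mathcal Q_{\sigma,\sigma/L}$, the restriction formula has $\mathcal E_m\lesssim m^{L\sigma/(L+1)}$.*

*ii) Under $\mathcal Q_{\sigma,\sigma/(2L)}$, the length-free rule $\mathrm{BB}_{1-\beta,\beta}$ with $\beta=(L+1)\sigma/(2L+1)$ has $\mathcal E_m\lesssim m^{L\sigma/(2L+1)}$.*

*iii) Under the NGGP, put $\eta=\sigma/(1+\sigma)$. The restriction formula has $\mathcal E_m\asymp m^{L\eta}$, and every length-free rule has $\mathcal E_m\gtrsim m^{L\eta}$. The rule $\mathrm{BB}_{1,y}$, where $y$ is the median of $m^\eta$, $c$ and $m^{(\sigma+\eta)/2}$, has $\mathcal E_m\lesssim m^{\sigma^2/(2+2\sigma)}$.*

*iv) Under $\mathcal Q_{\sigma,*}$, the rule $\mathrm{BB}_{1,m^\sigma}$ has $\mathcal E_m\lesssim1$.*

Theorems 2 and 4 together give all the entries of Table 1.

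## 4 Typical queries

The proof of Theorem 2 uses sketches that are rare under the prior. For the restriction formula, large errors also occur on most queries.

Consider $N\ge1$ independent hash functions, and let $C^{(1)},\dots,C^{(N)}$ be the counters of the query. The rule of Dolera et al. (2021) is
$$
\hat q(\ell)\propto\prod_{i=1}^Nq_{\mathcal Q}(\ell\mid C^{(i)}),\qquad 0\le\ell\le\min_iC^{(i)}.\tag{5}
$$
Let $\hat\pi(0)$ be the exact probability that $f_m=0$, given all $N$ arrays and the buckets of the query. The next theorem is proved in Appendix F.

**Theorem 5.** *Let $\delta>0$.*

*i) Let $N=1$, and let $\mathcal Q$ be any power-law prior of index $\sigma$ with $\mathbb EK_m=O(m^\sigma)$. There are $\varepsilon>0$ and $m_0$, depending only on $\mathcal Q$ and $\delta$, such that for all $m\ge m_0$ and $2\le J\le m$,*
$$
\Pr[\hat q(0)\ge\varepsilon J\,\hat\pi(0)]\ge1-\delta.
$$

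*ii) Let $\mathcal Q=\mathcal Q_{\sigma,\gamma}$, and fix $N\ge2$ and $J\ge2$. There is $\varepsilon>0$ such that for all large $m$,*
$$
\Pr\left[\hat q(0)\ge\frac{\varepsilon\, m^{1-\sigma}}{\sum_{k=1}^mk^{-N\sigma}}\,\hat\pi(0)\right]\ge1-\delta.
$$

Both parts apply to the NIGP. On most queries, the CMS-NIGP therefore overstates the probability of an unseen token by a factor at least of order $J$ for $N=1$, of order $\sqrt m/\log m$ for $N=2$, and of order $\sqrt m$ for $N\ge3$. This is consistent with the underestimation of large frequencies that Dolera et al. (2021) observed in their experiments.

## 5 Discussion

The standing of the NIGP among priors of index $1/2$ depends on which rules are allowed. For length-free rules it is suboptimal. Its exponent $L/3$ grows without bound in $L$, while a hyperprior tuned to $L$ keeps the exponent of the restriction formula below $1/2$. For rules that use the stream length, the NIGP has the best exponent among priors with the restriction property. To do better one must give up that property, and fixing the limit $S$ in (3), as $\mathcal Q_{\sigma,*}$ does, then brings the error down to a constant factor.

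Our results have three limitations. They concern posterior probabilities rather than the risk of point estimates. They treat the prior parameters as fixed, so they do not cover rules that re-estimate these parameters from the whole sketch. Finally, the matching bounds are for one hash function of fixed width. The optimal exponents for several hash functions, or for a width that grows with $m$, remain open.

## Appendix A: The restriction property, and proof of Proposition 1

We use the following theorem (Kallenberg, 2005, Chapter 1). Suppose that a locally finite random measure on $[0,\infty)$ has no fixed atoms, and that its masses on consecutive intervals of any given length are exchangeable. Then, conditionally on a random drift and a random Lévy measure, it is a homogeneous CRM.

*Proof of Proposition 1.* Consider a mixture of hNCRMs with random Lévy measure $\rho$. By the Poisson coloring theorem, replacing $\rho$ by $t\rho$ gives the required family.

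Conversely, let $(\mathcal Q_t)_{t>0}$ be given. For an integer $k\ge1$, place the weights of $\mathcal Q_{k+1}$ at i.i.d. uniform locations in $[-1,k]$. Let $\mu_k$ be the restriction of this measure to $[0,k]$, divided by the mass of $[-1,0)$. By the restriction property, the restriction of $\mu_{k+1}$ to $[0,k]$ has the law of $\mu_k$. Kolmogorov's theorem therefore gives a random measure on $[0,\infty)$ that extends all the $\mu_k$.

This measure satisfies the hypotheses above, and it has no drift because it is purely atomic. Its normalized restriction to $[0,1]$ has the weights of $\mathcal Q_1$. ∎

## Appendix B: Length-free rules, and proof of Theorem 2 i) and ii)

Let $q$ be a length-free rule. We may assume that $q(L\mid L)>0$, since otherwise $\mathcal E_m=\infty$ for $m\ge L$. Put
$$
\bar\pi_m(\ell\mid c)=\Pr[f_m=\ell\mid C_{m,1}=c,\ h(X_{m+1})=1].
$$
This is an average of values of $\pi(\ell\mid\mathbf c)$, so (2) also holds with $\bar\pi$ in place of $\pi$.

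Let $Z\in(0,1)$ be the mass that $P$ gives to bucket 1, and let $\kappa=-\log(1-1/J)\in[1/J,\log J]$. Conditioning on $Z$, or on the stream, gives the standard identities (see Pitman, 2018)
$$
\phi_n:=\Pr[C_{n,1}=0]=\mathbb E(1-Z)^n=\mathbb Ee^{-\kappa K_n},\qquad
\chi_n:=\Pr[C_{n,1}=n]=\mathbb EJ^{-K_n}.\tag{6}
$$
Put $\Lambda_n=-\log\phi_n$, which is nondecreasing.

*Step 1: a nearly empty bucket.* Let $n\ge L+1$. Let $F$ be the event that the last $L+1$ of the first $n$ tokens are equal and fall in bucket 1, while the others do not fall there. By exchangeability,
$$
\bar\pi_{n-1}(L\mid L)=\frac{\Pr[F]}{\mathbb E[Z^{L+1}(1-Z)^{n-L-1}]}.
$$

Equal tokens partition $\{1,\dots,n\}$ into $K_n$ blocks. Given $K_n$, a specified set of size $L+1$ is a block with probability at most $K_n/\binom n{L+1}$. The hash function sends that block, and no other, to bucket 1 with probability $e^{-\kappa K_n}/(J-1)$. By the concavity of $-x\log x$, we have $\mathbb E[\kappa K_ne^{-\kappa K_n}]\le\phi_n\Lambda_n$. Since $(J-1)\kappa\ge1/2$, it follows that
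$$
\Pr[F]\le2\phi_n\Lambda_n\Big/\binom n{L+1}.
$$

For the denominator, apply Jensen's inequality to $Z/(1-Z)$ under the density $(1-Z)^n/\phi_n$:
$$
\mathbb E[Z^{L+1}(1-Z)^{n-L-1}]\ge\phi_n\Big(\frac{\phi_{n-1}}{\phi_n}-1\Big)^{L+1}\ge\phi_n(\Lambda_n-\Lambda_{n-1})^{L+1}.
$$

As $\bar\pi_{n-1}(L\mid L)\ge q(L\mid L)/\mathcal E_n$, these bounds give $(\Lambda_n-\Lambda_{n-1})^{L+1}\lesssim\Lambda_n\mathcal E_n/n^{L+1}$. Hence
$$
\Lambda_n^{L/(L+1)}-\Lambda_{n-1}^{L/(L+1)}\le\frac{\Lambda_n-\Lambda_{n-1}}{\Lambda_n^{1/(L+1)}}\lesssim\frac{\mathcal E_n^{1/(L+1)}}n.
$$
Summing over $n$, we obtain
$$
\Lambda_n\lesssim W_n^{(L+1)/L},\qquad\text{where }W_n=\sum_{k=1}^n\frac{\mathcal E_k^{1/(L+1)}}k.\tag{7}
$$

*Step 2: a bucket that holds the whole stream.* If the first $c$ tokens fall in bucket 1 and the next does not, then that token is new. The bucket of a new token is uniform, so
$$
\chi_c-\chi_{c+1}=(J-1)\,\bar\pi_c(0\mid c)\,\chi_{c+1}.
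$$
Since $1+(J-1)x\ge J^x$ on $[0,1]$, we get $\chi_c/\chi_{c+1}\ge J^{\bar\pi_c(0\mid c)}$. Also, (6) and Jensen's inequality give $\chi_n\ge\phi_n^{(\log J)/\kappa}$. Therefore
$$
\sum_{c=0}^{n-1}q(0\mid c)\le\mathcal E_n\sum_{c=0}^{n-1}\bar\pi_c(0\mid c)\le\mathcal E_n\frac{\log(1/\chi_n)}{\log J}\le J\mathcal E_n\Lambda_n.\tag{8}
$$

*Step 3: counting distinct symbols.* The expected number of distinct symbols in bucket 1 after $n$ tokens is
$$
\frac{\mathbb EK_n}J=\sum_{c=0}^{n-1}\sum_{m=c}^{n-1}\Pr[C_{m,1}=c,\ h(X_{m+1})=1]\,\bar\pi_m(0\mid c)\le\mathcal E_n\sum_{c=0}^{n-1}q(0\mid c).
$$
The inequality holds because, for fixed $c$, the events in the inner sum are disjoint.

If $q=q_{\mathcal Q}$, then the factor $\mathcal E_n$ can be omitted here. Indeed, $\sum_{c<n}q_{\mathcal Q}(0\mid c)$ is the expected number of distinct symbols among $Y_1,\dots,Y_n$. These tokens include every one of $X_1,\dots,X_n$ that falls in bucket 1.

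*Conclusion.* Put $s=1$ for the restriction formula and $s=2$ for a general length-free rule. By Fatou's lemma, (3), (7), (8) and Step 3,
$$
n^\sigma\lesssim\mathbb EK_n\lesssim\mathcal E_n^{\,s}\,W_n^{(L+1)/L}.\tag{9}
$$
Since $W_n\le\mathcal E_n^{1/(L+1)}(1+\log n)$, we obtain
$$
\mathcal E_n\gtrsim n^{L\sigma/(sL+1)}(\log n)^{-(L+1)/(sL+1)},
$$
which proves i) and ii). Finally, if $\mathcal E_n=o(n^{L\sigma/(sL+1)})$, then the right side of (9) is $o(n^\sigma)$, a contradiction. This proves the assertion about subsequences. ∎

## Appendix C: Rules that use the length, and proof of Theorem 2 iii)

In this appendix, $\eta=\sigma/(1+\sigma)$. We first show that the restriction property prevents any sketch from being too unlikely.

**Lemma 6.** *Let $\mathcal Q$ be a power-law prior of index $\sigma$ with the restriction property. Then $-\log\Pr[\mathbf C_n=\mathbf d]\lesssim n^\eta\log n$ for all $n\ge2$ and all $\mathbf d$ with $|\mathbf d|=n$.*

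*Proof.* By Proposition 1, $P$ is an hNCRM given a random Lévy measure $\rho$. It suffices to prove the bound conditionally on $\rho$, for almost every $\rho$. The best constant is then a finite random variable, which lies below a fixed number with probability at least $1/2$. All sketches have positive probability, so we may also take $n$ large.

We use Poissonization, as in Gnedin et al. (2007). Let each atom of the CRM emit tokens at a rate equal to its mass. In order of arrival, the tokens form a sample from $P$. At time $u$, the numbers of symbols seen exactly $i$ times in bucket $j$ are independent Poisson variables with means $a_i(u)/J$, where
$$
a_i(u)=\int e^{-ux}\frac{(ux)^i}{i!}\,\rho(\mathrm dx),\qquad\psi(u):=\sum_{i\ge1}a_i(u)=\int(1-e^{-ux})\,\rho(\mathrm dx).
$$

The number of symbols seen by time $u$ is Poisson with mean $\psi(u)$. The number of tokens is asymptotic to $u$ times the total mass. By (3), $\psi(u)/u^\sigma$ therefore has a finite positive limit. Karamata's Tauberian theorem and the monotone density theorem then show that $x^\sigma\rho((x,\infty))$ has a finite positive limit as $x\to0$. In particular, there is $x_0>0$ such that $\rho((x/2,x])\ge1$ for all $x\le x_0$.

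Set $u=n^{1/(1+\sigma)}$, and let $r$ be an integer with $1\le r\le\min\{n,ux_0\}$. For $y\in(r/2,r]$ and $i=\lceil y\rceil$, Stirling's bound gives
$$
e^{-y}\frac{y^i}{i!}\ge\frac{(y/i)^i}{e\sqrt i}\ge\frac1{4e\sqrt r}.
$$
Hence $\sum_{r/2<i\le r}a_i(u)\ge1/(4e\sqrt r)$. Some integer $i\in(r/2,r]$ thus has $a_i(u)\ge1/(11n^{3/2})$.

Write each $d_j$ as a sum of such integers, greedily. At each step, take $r$ to be the smaller of the remainder and $\lfloor ux_0\rfloor$. Each step either removes more than $\lfloor ux_0\rfloor/2$ or halves the remainder. The total number of parts is therefore $k=O(n/u+\log n)=O(n^\eta)$, and also $k\le n$.

The probability that the symbols seen by time $u$ have exactly these frequencies and buckets is at least
$$
e^{-\psi(u)}(11Jn^{3/2})^{-k}/k!=\exp\{-O(n^\eta\log n)\}.
$$
On this event, $\mathbf C_n=\mathbf d$. ∎

*Proof of Theorem 2 iii).* Let $n=m+1$, and let $\mathbf e_1=(1,0,\dots,0)$. Let $M$ be the number of symbols in bucket 1 that occur exactly once among the first $n$ tokens. By exchangeability,
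$$
(c_1+1)\,\pi(0\mid\mathbf c)=\mathbb E[M\mid\mathbf C_n=\mathbf c+\mathbf e_1],\qquad \mathbb EM=\frac nJ\Pr[f_m=0].\tag{10}
$$
The probability $\Pr[f_m=0]=\mathbb E\sum_kp_k(1-p_k)^m$ is nonincreasing in $m$. So Fatou's lemma gives
$$
m\Pr[f_m=0]\ge\mathbb E[K_{2m}-K_m]\gtrsim m^\sigma.
$$
By (10), some $\mathbf c$ with $|\mathbf c|=m$ satisfies $(c_1+1)\pi(0\mid\mathbf c)\gtrsim m^\sigma$.

Now put $\mathbf c'=(c_1,m-c_1,0,\dots,0)$ and $\mathbf d=\mathbf c'+\mathbf e_1$. Given the stream, the first $n$ tokens all fall in buckets 1 and 2 with probability $(2/J)^{K_n}$. Hence
$$
\mathbb E\big[(J/2)^{K_n}\mid\mathbf C_n=\mathbf d\big]\le1/\Pr[\mathbf C_n=\mathbf d].
$$
Since $J\ge3$, Jensen's inequality, (10) and Lemma 6 give
$$
(c_1+1)\,\pi(0\mid\mathbf c')\le\mathbb E[K_n\mid\mathbf C_n=\mathbf d]\lesssim m^\eta\log m.
$$

A single-counter rule gives the same answer on $\mathbf c$ and $\mathbf c'$. Therefore
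$$
\mathcal E_m^2\ge\frac{\pi(0\mid\mathbf c)}{\pi(0\mid\mathbf c')}\gtrsim\frac{m^{\sigma-\eta}}{\log m},
$$
and $\sigma-\eta=\sigma^2/(1+\sigma)$. ∎

## Appendix D: The posterior under $\mathcal Q_{\sigma,\gamma}$, and proof of Proposition 3

For bounded $m$, Proposition 3 concerns finitely many positive numbers. We therefore take $m$ large, and in particular $m>L$. Put $n=m+1$, $\mathbf d=\mathbf c+\mathbf e_1$, and
$$
R_\ell(c,y)=\frac{y\,c^\ell}{(y+c)^{\ell+1}}.
$$

**Lemma 7.** *Let $y\ge1$. Suppose that a partition of the $n$ tokens with block sizes $n_1,\dots,n_k$ has probability $V_k\prod_i(1-\sigma)_{(n_i-1)}$, where $V_{k+1}/V_k\asymp y$ uniformly in $1\le k<n$. Then $\pi(\ell\mid\mathbf c)\asymp R_\ell(c,y)$ for $c=c_1\ge1$ and $\ell\le\min\{c,L\}$.*

*Proof.* By exchangeability, we may condition on the buckets of all $n$ tokens, with the last $\ell+1$ in bucket 1. Then $\pi(\ell\mid\mathbf c)$ is $\binom c\ell$ times the probability that these $\ell+1$ tokens form a block. Each partition compatible with the buckets has weight $V_kJ^{-k}\prod_i(1-\sigma)_{(n_i-1)}$.

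Fix the partition of the other tokens, and insert the last $\ell+1$ one at a time. Suppose that bucket 1 currently holds $i$ tokens in $k'$ blocks. The ways of joining an existing block multiply the weight by a total of $i-\sigma k'\in[(1-\sigma)i,i]$. Opening a new block multiplies it by a factor of order $y$.

All extensions together thus contribute a factor of order $\prod_{i=c-\ell}^c(y+i)\asymp(y+c)^{\ell+1}$. The extension in which the last $\ell+1$ tokens form a block contributes a factor of order $y$. Finally, $\binom c\ell\asymp c^\ell$. ∎

Next we write the partition law as a mixture to which Lemma 7 applies. The mixing variable is a transform of the latent variable of James et al. (2009).

For the stable CRM and a fixed $B$, the expectation of $e^{-BT}$ on the event that a given partition occurs is (Pitman, 2003)
$$
\frac1{\Gamma(n)}\int_0^\infty u^{n-1}e^{-(u+B)^\sigma}\prod_{i=1}^k\sigma(1-\sigma)_{(n_i-1)}(u+B)^{\sigma-n_i}\,\mathrm du.
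$$
Substitute $\lambda=(u+B)^\sigma$ and average over $B$. Under $\mathcal Q_{\sigma,\gamma}$, the partition then has probability proportional to
$$
\int_0^\infty\frac{H(\lambda)}\lambda\,e^{-\lambda}\prod_{i=1}^k\sigma\lambda(1-\sigma)_{(n_i-1)}\,\mathrm d\lambda,\qquad H(\lambda)=\mathbb E\,(1-B\lambda^{-1/\sigma})_+^m.
$$
We regard $\lambda$ as a random variable whose joint density with the partition is proportional to this integrand. Given $\lambda\ge1$, Lemma 7 applies with $y=\lambda$.

Let $g_t$ be the discrete stable distribution of Steutel and van Harn (1979), defined by
$$
\sum_{d\ge0}g_t(d)x^d=e^{-t(1-x)^\sigma}=\exp\Big\{-t+t\sum_{i\ge1}\frac{z_i}ix^i\Big\},\qquad z_i=\frac{\sigma(1-\sigma)_{(i-1)}}{(i-1)!}.
$$
The sequence $z_i$ is decreasing, and $z_i\sim\sigma i^{-\sigma}/\Gamma(1-\sigma)$. Sum over the partitions of each bucket by the exponential formula. This shows that the density of $\lambda$, given $\mathbf C_m=\mathbf c$ and $h(X_{m+1})=1$, is
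$$
w(\lambda)\propto\frac{H(\lambda)}\lambda\prod_{j=1}^Jg_{\lambda/J}(d_j).\tag{11}
$$

**Lemma 8.** *Let $t'\ge t>0$.*

*a) If $d\ge1$ and $t\ge1/z_d$, then $g_{t'}(d)\le e\,g_t(d)\exp\{-(t'-t)/(d+1)^\sigma\}$.*

*b) If $t\ge2d$, then $g_{t'}(d)\le g_t(d)\,e^{-(t'-t)/2}$.*

*c) Uniformly in $d\ge0$, $t$ and $t'$, we have $g_{t'}(d)\lesssim(t'/t)\,g_t(d)$.*

*Proof.* a) The series
$$
(1-x)e^{-t(1-x)^\sigma}=e^{-t}\exp\Big\{\sum_{i\ge1}(tz_i-1)\frac{x^i}i\Big\}
$$
has nonnegative coefficients up to degree $d$. Hence $g_t(0)\le\dots\le g_t(d)$. Since $g_{t'}$ is the convolution of $g_t$ and $g_{t'-t}$, for $0<x<1$ we have
$$
g_{t'}(d)\le g_t(d)\sum_{i\le d}g_{t'-t}(i)\le g_t(d)\,x^{-d}e^{-(t'-t)(1-x)^\sigma}.
$$
Take $x=d/(d+1)$.

b) The function $e^tg_t(d)$ is a polynomial in $t$ of degree $d$ with nonnegative coefficients. Moreover, $(t'/t)^d\le e^{d(t'-t)/t}\le e^{(t'-t)/2}$.

c) The case $d=0$ is immediate, and the case $t\ge1/z_d$ follows from a). For the remaining case, it suffices to prove that $g_t(d)\lesssim td^{-1-\sigma}$ for all $t$, and that $g_t(d)\gtrsim td^{-1-\sigma}$ for $t\le1/z_d$. Differentiating the generating function gives
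$$
d\,g_t(d)=t\sum_{i=1}^dz_i\,g_t(d-i).\tag{12}
$$

For the upper bound, apply Cauchy's formula on the unit circle to the derivative $\sigma t(1-x)^{\sigma-1}e^{-t(1-x)^\sigma}$. Its singularity at $x=1$ is integrable, and $\operatorname{Re}(1-x)^\sigma\ge\cos(\pi\sigma/2)|1-x|^\sigma$. Hence, for some $a>0$,
$$
k\,g_t(k)\lesssim\int_0^\pi t\,\theta^{\sigma-1}e^{-at\theta^\sigma}\,\mathrm d\theta\lesssim1,
$$
uniformly in $k$ and $t$. In the sum in (12), the terms with $i\le d/2$ therefore contribute $O(d^{-1}\sum_{i\le d}z_i)=O(d^{-\sigma})$. The other terms have $z_i\lesssim d^{-\sigma}$, so they also contribute $O(d^{-\sigma})$.

For the lower bound, (12) gives $d\,g_t(d)\ge tz_d\sum_{i<d}g_t(i)$. The last sum is positive and nonincreasing in $t$. At $t=1/z_d$, the distribution $g_t$ rescaled by $1/d$ converges, as $d\to\infty$, to a positive stable law. That law charges $(0,1)$, so the sum is bounded away from zero. ∎

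**Lemma 9.** *There is $\varepsilon>0$ such that, under (11), for large $m$ and uniformly in $\mathbf c$ with $c=c_1\ge1$,*
$$
\Pr[\lambda\le\varepsilon m^\eta]\le e^{-m^\eta},\qquad\mathbb E\lambda\lesssim\min\{m^\eta c^{\sigma-\eta},\ m^\eta+c\}.
$$

*Proof.* Put $\omega(\lambda)=bm^\gamma\lambda^{-\gamma/\sigma}$. The identity $\gamma(1-\eta/\sigma)=\eta$ gives $\omega(m^\eta)=bm^\eta$. For $x\ge0$ we have $e^{-2mx}-e^{-m}\le(1-x)_+^m\le e^{-mx}$. Taking expectations over $B$, and using $\eta<1$, we obtain for large $m$
$$
H(\lambda)\le e^{-\omega(\lambda)}\ \text{ for all }\lambda>0,\qquad H(\lambda)\ge\tfrac12e^{-2\omega(\lambda)}\ \text{ for }\lambda\ge m^\eta.\tag{13}
$$

*Lower tail.* The function $\lambda^{-1}e^\lambda\prod_jg_{\lambda/J}(d_j)$ is a polynomial with nonnegative coefficients, so it is nondecreasing. Let $\lambda\le\varepsilon m^\eta$ and $\lambda'\in[m^\eta,2m^\eta]$. If $\varepsilon\le1/2$ is small enough, then (13) gives
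$$
\frac{w(\lambda)}{w(\lambda')}\le e^{\lambda'}\frac{H(\lambda)}{H(\lambda')}\le2\exp\{(2+2b-b\varepsilon^{-\gamma/\sigma})m^\eta\}\le2e^{-m^\eta}.
$$
Some such $\lambda'$ has $w(\lambda')\le m^{-\eta}$. Integrating over $\lambda$ proves the first claim.

*Mean.* Write $d=d_1=c+1$. We use two choices of a pair $(\lambda_0,s)$:
$$
\big(Am^\eta d^{\sigma-\eta},\ J(d+1)^\sigma\big)\qquad\text{and}\qquad\big(m^\eta+2Jd,\ 2J\big).
$$
In the first, we fix a constant $A\ge1$ so that $\lambda_0\ge\max\{s,J/z_d\}$. This is possible because $d\le2m$.

Both choices satisfy $\lambda_0\ge\max\{m^\eta,s\}$ and $\omega(\lambda_0)\lesssim\lambda_0/s$. For the first, this is because $\omega(\lambda_0)\le b(m/d)^\eta\asymp\lambda_0/s$. For the second, it is because $\omega(\lambda_0)\le bm^\eta$.

Choose $\lambda'\in[\lambda_0,2\lambda_0]$ with $w(\lambda')\le1/\lambda_0$. We compare $w(x\lambda_0)$ with $w(\lambda')$ for $x\ge2$. In (11), bound the factor $j=1$ by Lemma 8 a) for the first choice, and by Lemma 8 b) for the second. Bound the other factors by Lemma 8 c), and $H$ by (13). This gives
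$$
\lambda_0\,w(x\lambda_0)\lesssim x^{J-1}\exp\{2\omega(\lambda_0)-(x-2)\lambda_0/s\}.
$$
There is a constant $x_1\ge2$ such that the right side is at most $x^{J-1}e^{-(x-x_1)}$ for $x\ge x_1$. Hence $\mathbb E\lambda\lesssim\lambda_0$ for both choices. ∎

*Proof of Proposition 3.* Lemmas 7 and 9 give
$$
\mathbb E[R_\ell(c,\lambda);\,\lambda>\varepsilon m^\eta]\ \lesssim\ \pi(\ell\mid\mathbf c)\ \lesssim\ \mathbb E[R_\ell(c,\lambda);\,\lambda>\varepsilon m^\eta]+e^{-m^\eta}.
$$
The two upper bounds in (4) follow from $R_\ell(c,\lambda)\le(c/\lambda)^\ell$ and from $R_\ell(c,\lambda)\le\lambda/c$, respectively.

By Lemma 9 and Markov's inequality, $m^\eta\lesssim\lambda\lesssim m^\eta+c$ with probability at least $1/2$. On this event, $R_\ell(c,\lambda)\gtrsim(c/m^\eta)^\ell$ if $c\le m^\eta$, and $R_\ell(c,\lambda)\gtrsim m^\eta/c$ otherwise. These are the two lower bounds. ∎

## Appendix E: Proof of Theorem 4

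From the definition of the Beta-Binomial distribution,
$$
\mathrm{BB}_{1-\beta,\beta}(\ell\mid c)\asymp(\ell+1)^{-\beta}(c-\ell+1)^{\beta-1},\qquad\mathrm{BB}_{1,y}(\ell\mid c)\asymp R_\ell(c,y).\tag{14}
$$
The first estimate holds for fixed $\beta\in(0,1)$ and all $\ell\le c$. The second holds for $y\ge1$, $c\ge1$ and $\ell\le\min\{c,L\}$. A counter equal to zero causes no error, so we assume $c\ge1$.

*The restriction formula.* For $\mathcal Q=\mathcal Q_{\sigma,\gamma}$, we claim that
$$
q_{\mathcal Q}(\ell\mid c)\lesssim\mathrm{BB}_{1-\sigma,\sigma}(\ell\mid c)\ \text{ for }\ell\le c,\qquad q_{\mathcal Q}(\ell\mid c)\asymp c^{\sigma-1}\ \text{ for }\ell\le\min\{c,L\}.\tag{15}
$$
Without the reweighting, the $Y_i$ are a sample from a normalized stable process. Its size-biased weight is $\mathrm{Beta}(1-\sigma,\sigma)$, so (1) equals $\mathrm{BB}_{1-\sigma,\sigma}$. The reweighting density is bounded, which gives the upper bounds.

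For the lower bound, let $M'$ count the symbols seen exactly $\ell+1$ times among $Y_1,\dots,Y_{c+1}$. Then $q_{\mathcal Q}(\ell\mid c)=(\ell+1)\mathbb EM'/(c+1)$. Without the reweighting, $M'/c^\sigma$ has an almost surely positive limit (Pitman, 2006, Theorem 3.8 and Lemma 3.11). By absolute continuity the same holds with it, and Fatou's lemma proves (15).

*Length-free rules.* Let $\eta\le\beta\le\sigma$, and suppose that $q(\ell\mid c)\asymp c^{\beta-1}$ for $\ell\le\min\{c,L\}$. If $c\le m^\eta$, then (4) gives
$$
q/\pi\lesssim m^{L\eta},\qquad\pi/q\lesssim c^{1-\beta}\le m^\eta.
$$
If $c>m^\eta$, then it gives
$$
q/\pi\lesssim m^{\beta-\eta},\qquad\pi/q\lesssim m^\eta c^{\sigma-\eta-\beta}\le m^{\max\{\eta,\,\sigma-\beta\}}.
$$
Thus
$$
\mathcal E_m\lesssim m^{\max\{L\eta,\ \beta-\eta,\ \sigma-\beta\}}.\tag{16}
$$
For part i), take $\eta=\sigma/(L+1)$ and $\beta=\sigma$. For part ii), take $\eta=\sigma/(2L+1)$ and $\beta=(L+1)\eta$.

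For the NGGP, $\eta=\sigma/(1+\sigma)\ge\sigma-\eta$. So (16) with $\beta=\sigma$ bounds the error factor of the restriction formula by a constant times $m^{L\eta}$. Conversely, $\pi(L\mid\mathbf c)\asymp m^{-L\eta}$ when $c_1=L$. Hence every length-free rule has $\mathcal E_m\gtrsim m^{L\eta}$.

*The last rule in iii).* If $c\le m^\eta$, then $y=m^\eta$, and $q\asymp\pi$ by (4) and (14). Otherwise $y=\min\{c,m^{(\sigma+\eta)/2}\}$, and
$$
cq\asymp y,\qquad m^\eta\lesssim c\pi\lesssim\min\{c,m^\sigma\}.
$$
Both $q/\pi$ and $\pi/q$ are therefore $O(m^{(\sigma-\eta)/2})$, and $(\sigma-\eta)/2=\sigma^2/(2+2\sigma)$.

*Part iv).* Let $f_\sigma$ be the density of $T$. Under $\mathcal Q_{\sigma,*}$, the partition of $n$ tokens has the form in Lemma 7, with (Pitman, 2003)
$$
V_k=\frac{\sigma^k\,I(n-k\sigma)}{\Gamma(n-k\sigma)f_\sigma(1)},\qquad I(r)=\int_0^1x^{r-1}f_\sigma(1-x)\,\mathrm dx.
$$
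For $k<n$, put $r=n-k\sigma$. Then $r\ge1$ and $(1-\sigma)n\le r-\sigma\le n$. The function $I$ is decreasing and log-convex, so
$$
1\le\frac{I(r-\sigma)}{I(r)}\le\frac{I(1-\sigma)}{I(1)}<\infty.
$$
It follows that $V_{k+1}/V_k\asymp\Gamma(r)/\Gamma(r-\sigma)\asymp m^\sigma$, uniformly in $k$. Lemma 7 and (14) give $\pi(\ell\mid\mathbf c)\asymp\mathrm{BB}_{1,m^\sigma}(\ell\mid c_1)$. ∎

## Appendix F: Proof of Theorem 5

In both parts, $\Pr[f_m=0]\le\mathbb EK_m/m\lesssim m^{\sigma-1}$. For $\mathcal Q_{\sigma,\gamma}$, this follows from the corresponding bound for the normalized stable process, because the reweighting density is bounded.

*Part i).* Here all constants are independent of $J$. We first show that
$$
c\,q_{\mathcal Q}(0\mid c)\gtrsim c^\sigma\quad\text{for large }c,\text{ uniformly in }J.\tag{17}
$$

Let $S^*=\sup_nK_n/n^\sigma$, which is finite, and take $n=\lceil J^{1/\sigma}\rceil$. By (6) and the inequality $(1-1/J)^J\ge1/4$,
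$$
\mathbb Ee^{-nZ}\ge\mathbb E(1-1/J)^{K_n}\ge\mathbb E\,16^{-S^*}>0.
$$
Thus $JZ^\sigma\le(nZ)^\sigma$ lies below a constant with probability bounded away from zero. Since $S>0$, the variable $U=S/(JZ^\sigma)$ satisfies $\Pr[U\ge u_0]\ge p_0$ for some constants $u_0,p_0>0$.

Let $\tau_c$ be the position of $Y_c$ in the stream. Let $D_k$ count how many of the first $k$ distinct symbols fall in bucket 1. Since $q_{\mathcal Q}(0\mid c)$ is nonincreasing in $c$,
$$
c\,q_{\mathcal Q}(0\mid c)\ge\mathbb E\big[D_{K_{\tau_{2c}}}-D_{K_{\tau_c}}\big].
$$

Given $Z$, the variable $Z\tau_c/c$ has mean 1 and variance at most $1/c$. Together with $\tau_c\ge c$ and (3), this gives $K_{\tau_c}/(JUc^\sigma)\to1$ in probability, uniformly in $J$. Also, $JD_k/k$ is a reversed martingale, so Doob's inequality gives
$$
\Pr\Big[\sup_{k\ge k_0}|JD_k/k-1|>\zeta\Big]\le\frac J{k_0\zeta^2}\qquad\text{for all }\zeta>0.
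$$
Take $k_0=\lceil Ju_0c^\sigma/2\rceil$. With probability at least $p_0-o(1)$, we then have
$$
D_{K_{\tau_{2c}}}-D_{K_{\tau_c}}\ge\tfrac12(2^\sigma-1)u_0c^\sigma.
$$
This proves (17).

Now let $C$ be the queried counter. The bucket of an unseen token is uniform and independent of the sketch, so
$$
\mathbb E[C\hat\pi(0)]=\mathbb E[C;\,f_m=0]=\frac mJ\Pr[f_m=0]\lesssim\frac{m^\sigma}J.
$$
By Markov's inequality, $C\hat\pi(0)\lesssim m^\sigma/J$ with probability at least $1-\delta/2$, with a constant that depends on $\delta$.

On the other hand, $C\ge f_m$, and $f_m/m$ converges in law to $P(\{X_1\})>0$. So for large $m$, (17) gives $C\hat q(0)\gtrsim m^\sigma$ with probability at least $1-\delta/2$. Dividing the two bounds proves i).

*Part ii).* The vector $(C^{(i)}/m)_{i\le N}$ converges in law to the masses of the $N$ buckets of a random token. These masses are positive. They are also almost surely distinct. Indeed, given $P$ and that token, the difference of two of them is an infinite sum $\sum_kp_k\zeta_k$ over the other symbols, with i.i.d. nondegenerate $\zeta_k\in\{-1,0,1\}$. By Lévy's theorem, a convergent sum of independent variables has no atom when the product of their largest atoms is zero, as it is here.

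Hence there is $a>0$ such that, for large $m$ and with probability at least $1-\delta/2$, the smallest counter $c_*$ is at least $am$ and the others are at least $c_*+am$. On this event, (14) and (15) bound the normalizing constant in (5) by a constant times
$$
m^{(N-1)(\sigma-1)}\sum_{\ell=0}^{c_*}(\ell+1)^{-N\sigma}(c_*-\ell+1)^{\sigma-1}\ \lesssim\ m^{N(\sigma-1)}\sum_{k=1}^mk^{-N\sigma}.
$$
For the last inequality, split the sum at $\ell=c_*/2$ and use $m^{1-N\sigma}\le\sum_{k\le m}k^{-N\sigma}$.

By (15), the term $\ell=0$ in (5) has order $m^{N(\sigma-1)}$. Therefore $\hat q(0)\gtrsim1/\sum_{k\le m}k^{-N\sigma}$ on this event. Finally, $\mathbb E\hat\pi(0)=\Pr[f_m=0]$, so Markov's inequality gives $\hat\pi(0)\lesssim m^{\sigma-1}$ with probability at least $1-\delta/2$. ∎
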